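# An Inverse Theorem for Threshold Saturation of Turbo-like Codes over the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial coupling raises the iterative decoding threshold of turbo-like codes to the potential threshold. In this paper we prove a result in the opposite direction for the binary erasure channel. We fix two recursive, indecomposable, symmetrized component encoders with a discontinuous transition, and we allow any locally tree-like interleaver of length $N$. Suppose that a fraction $\rho$ of the interleaved bits is shortened, and that a fixed number of iterations leaves a fraction $\beta$ erased at distance $\delta$ from the potential threshold. Then the graph of the code is a thin chain: its cutwidth is asymptotically $O(\delta+\rho+\beta)N$, and this order is optimal. If the potential threshold is set by the largest fixed point of density evolution, the relative cutwidth tends to zero with $\delta,\rho,\beta$ even for unlimited iterations. At positive design rate, the same bounds hold for the minimum distance.

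## I. Introduction

A spatially coupled (SC) code is built by placing copies of a code along a chain, connecting nearby copies, and fixing the bits at the ends [1]. For low-density parity-check codes this lifts the belief propagation threshold to the maximum a-posteriori threshold of the uncoupled ensemble [2], an effect known as threshold saturation. For general scalar recursions, the coupled threshold tends to the potential threshold $\varepsilon^*$ [3], [4].

Moloudi, Lentmaier and Graell i Amat [5], [6] proved threshold saturation over the binary erasure channel (BEC) for parallel concatenated codes (PCCs), serially concatenated codes (SCCs) and braided convolutional codes (BCCs). Their coupled and uncoupled codes use the same encoders. They differ essentially in the interleaver and in a small fraction of bits that are fixed to zero.

The chain has a cost, since its minimum distance is limited by its width however long it is. One would therefore like to reach $\varepsilon^*$ with an interleaver that is not a chain, and many other coupling patterns have been studied [7], [8]. The known converses, [3, Thm. 2] and [9, Thm. 47], show that the standard chain does not go beyond $\varepsilon^*$. They do not say which graphs reach it.

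In this paper we show that the chain cannot be avoided. We work on the BEC, with fixed encoders that are recursive, indecomposable and symmetrized (Section II) and that have a discontinuous transition (Section IV). The interleaver must be locally tree-like and is otherwise arbitrary.

- For any fixed number of iterations, the relative cutwidth of the graph is at most a constant times the sum of the gap to $\varepsilon^*$, the shortened fraction and the residual erasure rate (Theorem 1). The constant does not depend on the number of iterations. SC codes attain this order (Theorem 2).
- If $\varepsilon^*$ is set by the largest fixed point of density evolution (DE), the relative cutwidth tends to zero with these three quantities even when the decoder runs until it stops (Theorem 3).
- At positive design rate, both bounds also apply to the relative minimum distance (Corollary 1). Under these assumptions, asymptotically good codes cannot saturate the threshold with vanishing shortening.

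Theorem 1 extends the potential of [3] to arbitrary graphs and shows that each edge between a decoded and an undecoded region costs a fixed amount of potential. DE does not apply in Theorem 3. Its proof uses a dimension count on the residual graph in the spirit of [10], the standing wave of [4], a tree process modeled on Aldous's work on random assignment [11], and a version of the sprinkling argument of [12].

## II. Graph Representation

We fix two time-invariant systematic binary convolutional encoders $A$ and $B$. Their state spaces are minimal and have dimension at most $\nu$, where $\nu\ge1$. A trellis section of $A$ has $\ell_A$ inputs. Among its code symbols, $k_A\ge1$ are *shared* with $B$ and the others are *private*. The numbers $\ell_B$ and $k_B$ are defined likewise. Each encoder runs on a tail-biting trellis with $N$ shared symbols.

The graph $\Gamma$ of the code has one vertex for each section, and consecutive sections are joined by a state edge. The interleaver supplies $N$ further edges, which we call *bits*. Each bit joins a section of $A$ to a section of $B$, and each section meets $k_A$ or $k_B$ bits, respectively.

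The encoders are *symmetrized*: every section assigns its bits to its shared symbols in an independent, uniformly random order that is known to the decoder. This plays the role of the time-varying trellis in [5], and it is vacuous when $k_A=k_B=1$.

Any set of bits may be *shortened*, that is, fixed to zero. All other bits and all private symbols are sent once over a BEC with erasure probability $\varepsilon$. The turbo decoder alternates between the BCJR decoders of $A$ and $B$.

A nonzero codeword is *minimal* if its support contains the support of no other nonzero codeword. We assume throughout that both encoders, on a bi-infinite trellis, have the following properties.

- **(C1)** *Recursive:* no finite codeword has exactly one nonzero shared symbol.
- **(C2)** *Indecomposable:* any two shared symbols lie in the support of a minimal finite codeword.

**Example 1.** A PCC shares the systematic symbols of two rate-$1/2$ encoders. An SCC shares both symbols of the outer encoder with the input of the inner one. A BCC shares all symbols of two rate-$2/3$ encoders. Lying in a common minimal codeword is a transitive relation [13, Sec. 4.1], so (C2) holds as soon as overlapping minimal codewords connect all symbols. For the generator $(1,5/7)$, the shifts of $(1+D+D^2,\,1+D^2)$ do so.

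Terminating the trellises at $o(N)$ places affects none of the limits below. The SC ensembles of [5] thus correspond to particular choices of interleaver and shortening.

**Definition 1.** A sequence of codes with $N\to\infty$ is *locally tree-like* if, for every $r$, only $o(N)$ sections have a cycle in their $r$-neighborhood. The *cutwidth* $\operatorname{cw}(\Gamma)$ is the least $b$ for which the sections can be ordered so that at most $b$ edges leave each initial part of the order.

Suppose that $\operatorname{cw}(\Gamma)\le\alpha N$ and that $\Gamma$ has $n$ sections. In an optimal order the edge lengths sum to at most $\alpha Nn$, so at most $\sqrt\alpha N$ edges are longer than $\sqrt\alpha\,n$. The sections therefore form about $\alpha^{-1/2}$ consecutive positions, and all but $\sqrt\alpha N$ edges join equal or neighboring positions. This is the sense in which the code is a chain.

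Below, $c$ and $C$ denote positive constants that depend only on the encoders, unless stated otherwise. We bound the cutwidth through nested sets of sections $K_0\supseteq\dots\supseteq K_m$. Suppose that at most $b$ edges leave each $K_l$, and that $K_m$, the complement of $K_0$ and each $K_l\setminus K_{l+1}$ have at most $b$ elements. Ordering the sections by the time at which they leave these sets gives

$$\operatorname{cw}(\Gamma)\le Cb. \tag{1}$$

## III. Transfer Functions and Density Evolution

A boundary between two sections is a *break* if the channel erases no symbol of the next $\nu$ sections. By minimality of the state space, a codeword supported on erased symbols is in the zero state at every break. It is therefore a sum of codewords that lie between consecutive breaks.

Consider the bi-infinite trellis of $A$. Erase each private symbol with probability $\varepsilon$ and each bit $j$ with probability $\varepsilon x_j$, independently. Let $g_i(\boldsymbol x;\varepsilon)$ be the probability that the extrinsic message to bit $i$ is erased. This is the event that some codeword contains $i$ and is otherwise supported on erased symbols.

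By symmetrization, $g(u;\varepsilon)=g_i(u\boldsymbol 1;\varepsilon)$ does not depend on $i$. The functions $f_i$ and $f$ of $B$ are defined in the same way, and the next lemma applies to them too. For $\boldsymbol x\in[0,1]^N$, we define $g_i(\boldsymbol x;\varepsilon)$ by unrolling the tail-biting trellis and repeating $\boldsymbol x$ periodically.

**Lemma 1.** Let $0<\varepsilon\le\varepsilon_0<1$, and let constants depend on $\varepsilon_0$.

(a) The function $g_i$ is nondecreasing in $\boldsymbol x$ and $\varepsilon$. Changing $\boldsymbol x$ more than $r$ sections away from $i$ changes $g_i$ by at most $Ce^{-cr}$. The function $g$ is smooth in both arguments, and $g(0;\varepsilon)=0$.

(b) Given $\varepsilon$, $r$ and $u_0>0$, there is $h>0$ with the following property. If $u\ge u_0$, $\boldsymbol x\le u\boldsymbol 1$, and $j\ne i$ lies within $r$ sections of $i$, then

$$g_i(\boldsymbol x;\varepsilon)\le g(u;\varepsilon)-h(u-x_j).$$

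In particular, $g'(u;\varepsilon)>0$ for $u>0$.

(c) There is a $C^1$ function $\mathcal G(\boldsymbol x;\varepsilon)$ on $[0,1]^N$ with $\mathcal G(\boldsymbol 0;\varepsilon)=0$ and $\partial\mathcal G/\partial x_i=g_i$.

*Proof.* (a) Monotonicity is clear. With $i$ treated as erased, its message depends only on the symbols between the two enclosing breaks, and the distance to these breaks has an exponential tail. Summing over the positions of the breaks writes $g$ as a series of polynomials. Each derivative of a term is bounded by a polynomial in the distance times an exponentially small probability, so $g$ is smooth. Condition (C1) gives $g(0;\varepsilon)=0$.

(b) By monotonicity we may set all coordinates other than $x_j$ to $u$. Then $g_i$ is affine in $x_j$, and its slope is $\varepsilon$ times the probability that the status of $j$ decides the message. Take a minimal codeword through $i$ and $j$, and a window that extends $\nu$ sections beyond it on each side. The status of $j$ is decisive if the other erased symbols in the window are exactly the other symbols of this codeword. The probability of this pattern is bounded below.

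(c) For a set $S$ of bits, take the codewords of $A$ supported on $S$ and on the erased private symbols, and delete the private symbols. Let $a(S)$ be the dimension of the resulting code. Adding $i$ to $S$ increases $a(S)$ by one if the message to $i$ is erased, and leaves it unchanged otherwise.

Take a tail-biting trellis of $M$ periods, and let $S$ contain each copy of bit $j$ with probability $\varepsilon x_j$. The partial derivatives of $\mathbb E\,a(S)/(\varepsilon M)$ are the extrinsic erasure probabilities of this trellis. They converge uniformly to $g_i$ as $M\to\infty$, so the functions converge to the required $\mathcal G$. ∎

We write $\mathcal F$ and $b(S)$ for the counterparts of $\mathcal G$ and $a(S)$ in $B$. DE on the graph $\Gamma$ keeps $x_i=y_i=0$ at shortened bits, and at all other bits it is given by

$$x_i^{(0)}=1,\qquad y_i^{(t)}=g_i(\boldsymbol x^{(t-1)};\varepsilon),\qquad x_i^{(t)}=f_i(\boldsymbol y^{(t)};\varepsilon). \tag{2}$$

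**Lemma 2.** For a locally tree-like sequence, fixed $\varepsilon<1$ and fixed $t$, the expected number of bits left erased after $t$ iterations is $\varepsilon\sum_i x_i^{(t)}y_i^{(t)}+o(N)$.

*Proof.* Recursion (2) is exact on the universal cover of $\Gamma$, where the messages entering a trellis are independent. Truncate each BCJR update to $r$ sections on either side. This changes the decision on a given bit only if one of the at most $(Cr)^{2t}$ updates involved misses a break. That has probability at most $(Cr)^{2t}e^{-cr}$, both on $\Gamma$ and on the cover. For all but $o(N)$ bits, the truncated decision has the same distribution on both graphs. Let $N\to\infty$ and then $r\to\infty$. ∎

## IV. Single System Potential

Without shortening, (2) reduces to the scalar recursion $x\mapsto f(g(x;\varepsilon);\varepsilon)$.

**Definition 2** ([3]). The potential function is

$$U(x;\varepsilon)=xg(x;\varepsilon)-G(x;\varepsilon)-F(g(x;\varepsilon);\varepsilon),$$

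where $G$ and $F$ are the integrals of $g$ and $f$ from $0$. The potential threshold $\varepsilon^*$ is the supremum of those $\varepsilon$ for which $U(\cdot\,;\varepsilon)\ge0$ on $[0,1]$.

When the channel argument is omitted, it is $\varepsilon^*$.

**Definition 3.** The transition is *discontinuous* if $0<\varepsilon^*<1$ and there is $x_*\in(0,1]$ with $U(x_*)=0$ and $U>0$ on $(0,x_*)$.

In that case, let $x_\circ$ maximize $U$ on $[0,x_*]$, and put $y_*=g(x_*)$ and $y_\circ=g(x_\circ)$. Since $U\ge0$ and

$$U'(x)=\big(x-f(g(x))\big)g'(x), \tag{3}$$

both $x_*$ and $x_\circ$ are fixed points.

**Proposition 1.**

(a) If $U(\cdot\,;\varepsilon')\ge0$ and $0<\varepsilon<\varepsilon'<1$, then $U(x;\varepsilon)>0$ for all $x>0$.

(b) If $0<\varepsilon^*<1$ and $f'(0)g'(0)<1$, the transition is discontinuous.

*Proof.* (a) Put $y=g(x;\varepsilon)>0$ and choose $x'$ with $g(x';\varepsilon')=y$. For $v>0$ we have $f(v;\varepsilon)\le f(\varepsilon v/\varepsilon';\varepsilon')<f(v;\varepsilon')$. Since $z=x$ maximizes $zy-G(z;\varepsilon)$,

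$$U(x;\varepsilon)\ge x'y-G(x';\varepsilon')-F(y;\varepsilon)>U(x';\varepsilon')\ge0.$$

(b) By (3), there is $x_0>0$ such that $U(\cdot\,;\varepsilon)>0$ on $(0,x_0]$ for all $\varepsilon$ near $\varepsilon^*$. For $\varepsilon>\varepsilon^*$ the potential is negative somewhere, so by compactness $U$ has a zero in $[x_0,1]$. Let $x_*$ be the smallest one. ∎

**Example 2.** If $A$ has no private symbols and has free distance at least $3$, as is usual for SCCs and BCCs, then $g'(0)=0$.

For the PCC with generator $(1,5/7)$, the input $1+D^{3l}$ gives parity weight $2l+2$, so $f'(0;\varepsilon)=g'(0;\varepsilon)=2\varepsilon^5/(1-\varepsilon^2)$. At the value $\varepsilon^*\approx0.6554$ computed in [5], this is about $0.42$. The transition is therefore discontinuous.

**Example 3.** Theorem 3 also requires $x_*$ to be the largest fixed point. We verify this for the SCC with two encoders $(1,1/(1+D))$. With $z=\varepsilon x$ and $v=\varepsilon^2y/(1-\varepsilon)$,

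$$g=\frac{z^2(3-2z+z^2)}{2(1-z+z^2)^2},\qquad f=1-\frac1{(1+v)^2}.$$

Here $U(1;3/4)<0$, so $0<\varepsilon^*<3/4$, and the transition is discontinuous. The derivatives of $\ln g$ in $\ln x$ and of $\ln f$ in $\ln y$ are

$$\frac{6(1-z)}{(1-z+z^2)(3-2z+z^2)}\qquad\text{and}\qquad\frac2{(1+v)(2+v)}.$$

Put $y=g(x)$. For $z\le1/4$ the first is at least $2$ and the second exceeds $1/2$. For $z\ge1/4$ both decrease strictly. Hence $f(g(x))/x$ is unimodal, and $x_\circ$ and $x_*$ are the only positive fixed points.

## V. Threshold Saturation with a Fixed Number of Iterations

**Definition 4.** Let $0\le\delta<\varepsilon^*$. A sequence of codes is *$(\delta,\rho,\beta)$-decodable in $t$ iterations* if at most $\rho N$ bits are shortened and, at $\varepsilon=\varepsilon^*-\delta$, the expected number of bits left erased after $t$ iterations is at most $\beta N+o(N)$. For $t=\infty$, the decoder runs until it recovers no further bit.

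**Theorem 1.** Suppose that the encoders satisfy (C1) and (C2) and that the transition is discontinuous. There is a constant $C$, depending only on the encoders, such that for every finite $t$, every locally tree-like sequence that is $(\delta,\rho,\beta)$-decodable in $t$ iterations satisfies

$$\limsup_{N\to\infty}\frac{\operatorname{cw}(\Gamma)}N\le C(\delta+\rho+\beta).$$

### A. Potential of an Arbitrary Graph

Put $\varepsilon=\varepsilon^*-\delta$ and define

$$\mathcal U(\boldsymbol x,\boldsymbol y)=\sum_i x_iy_i-\mathcal G(\boldsymbol x;\varepsilon)-\mathcal F(\boldsymbol y;\varepsilon).$$

A state $(\boldsymbol x,\boldsymbol y)\in[0,x_*]^N\times[0,y_*]^N$ is *descending* if $x_i=y_i=0$ at shortened bits and

$$y_i\ge g_i(\boldsymbol x;\varepsilon),\qquad x_i\ge f_i(\boldsymbol y;\varepsilon)$$

at all other bits.

Fix $0<\theta_1<x_\circ<\theta_2<x_*$, and put $p_i=\min\{x_i,g^{-1}(y_i)\}$. Bit $i$ is *high* if $p_i>\theta_1$ and *low* otherwise. A high bit is *exposed* if, in one of its two trellises, a low bit lies in the same or an adjacent section.

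**Lemma 3.** There are $c,\delta_0>0$ such that, for $\delta\le\delta_0$, every descending state has at most $\mathcal U(\boldsymbol x,\boldsymbol y)/c$ exposed bits.

*Proof.* Write $\boldsymbol x\wedge u$ for the vector with entries $\min\{x_j,u\}$. Integrating the gradient along $u\mapsto\boldsymbol x\wedge u$ gives

$$\mathcal G(\boldsymbol x;\varepsilon)=\sum_i\int_0^{x_i}g_i(\boldsymbol x\wedge u;\varepsilon)\,du.$$

Shortened bits contribute nothing. For the other bits, the integrand is at most $g(u)$ because $\boldsymbol x\wedge u\le u\boldsymbol 1$, and at most $y_i$ because $\boldsymbol x\wedge u\le\boldsymbol x$. The same reasoning applies to $\mathcal F$. Thus

$$\Delta_i^A=\int_0^{x_i}\big(\min\{g(u),y_i\}-g_i(\boldsymbol x\wedge u;\varepsilon)\big)\,du,$$

$$\Delta_i^B=\int_0^{y_i}\big(\min\{f(v),x_i\}-f_i(\boldsymbol y\wedge v;\varepsilon)\big)\,dv$$

have nonnegative integrands.

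Either $p_i=x_i$ or $g(p_i)=y_i$. In both cases,

$$x_iy_i-\int_0^{x_i}\min\{g(u),y_i\}\,du=p_iy_i-G(p_i),$$

$$\int_0^{y_i}\min\{f(v),x_i\}\,dv\le F(g(p_i))+p_i\big(y_i-g(p_i)\big).$$

Subtracting and summing over $i$ yields

$$\mathcal U(\boldsymbol x,\boldsymbol y)\ge\sum_i\big(U(p_i)+\Delta_i^A+\Delta_i^B\big). \tag{4}$$

All terms in (4) are nonnegative. It remains to show that an exposed bit $i$ contributes at least a constant. If $p_i\le\theta_2$, it contributes at least $\min_{[\theta_1,\theta_2]}U>0$. We may therefore assume $x_i>\theta_2$ and $y_i>g(\theta_2)$.

Suppose that its low neighbor $j$ is in trellis $A$. Then either $x_j\le\theta_1$, or $j$ is not shortened and

$$g_j(\boldsymbol x;\varepsilon)\le y_j\le g(\theta_1)<g(x_\circ).$$

For a large constant $r$ and a small $\delta_0$, it follows that some bit $k$ within $r$ sections of $i$ has $x_k\le x_\circ$. In the first case we take $k=j$. In the second case, if there were no such bit, Lemma 1(a) would give $g_j(\boldsymbol x;\varepsilon)\ge g(x_\circ;\varepsilon)-Ce^{-cr}>g(\theta_1)$.

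We have $k\ne i$ because $x_i>\theta_2$. For $u\in[x_\circ,\theta_2]$, monotonicity in $\varepsilon$ and Lemma 1(b) at $\varepsilon^*$ give $g_i(\boldsymbol x\wedge u;\varepsilon)\le g(u)-h(u-x_\circ)$. Since $g(u)\le y_i$ on this interval, $\Delta_i^A\ge h(\theta_2-x_\circ)^2/2$.

Now suppose that $j$ is in trellis $B$. Then either $y_j<y_\circ$ or $f_j(\boldsymbol y;\varepsilon)\le\theta_1<f(y_\circ)$. As before, some $k\neq i$ within $r$ sections of $i$ has $y_k\le y_\circ$. Fix $y_2\in(y_\circ,g(\theta_2)]$ with $f(y_2)\le\theta_2$. Integrating over $[y_\circ,y_2]$ gives $\Delta_i^B\ge h(y_2-y_\circ)^2/2$. ∎

### B. Proof of Theorem 1

Since $\Gamma$ has at most $3N$ edges, we may assume $\delta\le\delta_0$. Start from the state that equals $(x_*,y_*)$ at all unshortened bits. It is descending. The gradients of $\mathcal G$ and $\mathcal F$ have entries in $[0,1]$, so its potential is at most

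$$N\big(x_*y_*-G(x_*;\varepsilon)-F(y_*;\varepsilon)\big)+2\rho N\le C(\delta+\rho)N. \tag{5}$$

Here we used $U(x_*)=0$ and smoothness in $\varepsilon$.

Run $t$ iterations of the updates in (2) from this state, one coordinate at a time. Lowering $y_i$ to $g_i(\boldsymbol x;\varepsilon)$ keeps the state descending. It does not increase $\mathcal U$, because $\partial\mathcal U/\partial y_i=x_i-f_i(\boldsymbol y;\varepsilon)\ge0$ along the way. The same holds for $x_i$. By (5) and Lemma 3, at most $C(\delta+\rho)N$ bits are exposed at any step.

At each step, let $K$ be the set of sections all of whose bits are high. These sets are nested, and a step removes at most two sections. If an edge leaves $K$, its end in $K$ meets an exposed bit. Hence at most $C(\delta+\rho)N$ edges leave $K$.

The first set omits at most $2\rho N$ sections. The last state is bounded by $(\boldsymbol x^{(t)},\boldsymbol y^{(t)})$, by monotonicity. A high bit has $x_iy_i\ge\theta_1g(\theta_1)$, so Lemma 2 shows that the last set has at most $C\beta N+o(N)$ sections. The theorem follows from (1). ∎

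### C. Spatially Coupled Codes Attain the Bound

**Theorem 2.** Under the assumptions of Theorem 1, for every sufficiently small $\eta>0$ there is a locally tree-like sequence that is $(\eta,\eta,\eta)$-decodable in finitely many iterations and has $\operatorname{cw}(\Gamma)\ge\eta N/240$.

*Proof.* Let $w=2q$ and $L=\lceil w/\eta\rceil$. Split each trellis into $L$ consecutive blocks of $M$ bits, so that $N=LM$. Let block $s$ of $B$ share $M/w$ bits with each of the blocks $s,\dots,s+w-1$ of $A$, modulo $L$. Choose the interleaver uniformly subject to these counts, and shorten the last $w-1$ blocks of $B$.

As $M\to\infty$, the expected number of cycles of any fixed length stays bounded, and the ensemble follows the standard coupled recursion of width $w$ [5, Sec. V]. We apply [3, Thm. 1]: if $f$ is nondecreasing and $C^1$, $g$ is strictly increasing and $C^2$, and $0$ is the only minimizer of the potential, then the limit of the coupled recursion tends to zero as $w\to\infty$, uniformly in the position and in $L$.

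By Lemma 1 and Proposition 1(a), these conditions hold at $\varepsilon^*-\eta$. We can therefore fix $w$ and $t$ so that the average erased fraction is below $\eta/4$. For at least three quarters of the interleavers it is then at most $\eta$.

To bound the cutwidth, let $J$ be the set of bits that join blocks $1,\dots,q$ of $B$ to blocks $q+1,\dots,2q$ of $A$. Its size is $n=wM/4\ge\eta N/8$. Suppose that $\operatorname{cw}(\Gamma)\le n/30$. Some initial part of an optimal order contains the $A$-ends of a set $X\subseteq J$ with $|X|=n/2+O(1)$. Read along trellis $A$, membership in $X$ changes at most $n/30$ times. Read along trellis $B$, it changes at most $n/10$ times, because each cut edge causes at most two changes.

Condition on the places that $J$ occupies in the two trellises. For a uniform bijection between these places, such a set $X$ exists with probability at most $2^{(2H_2(1/10)-1+o(1))n}$, where $H_2$ is the binary entropy. This is exponentially small.

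Our bijection is uniform conditioned on all $q^2$ block counts being equal. Equal counts are the most likely outcome, so they have probability at least $(n+1)^{-q^2}$. Hence $\operatorname{cw}(\Gamma)>n/30\ge\eta N/240$ with probability tending to one. ∎

## VI. Threshold Saturation with Unlimited Iterations

After many iterations, the erased set can depend on the channel everywhere in the graph, and Lemma 2 no longer applies. The chain structure is nevertheless forced.

**Theorem 3.** Suppose that the encoders satisfy (C1) and (C2), that the transition is discontinuous, and that $x_*$ is the largest fixed point at $\varepsilon^*$. For every $\alpha>0$ there is $\eta>0$ such that every locally tree-like sequence that is $(\eta,\eta,\eta)$-decodable with $t=\infty$ satisfies

$$\limsup_{N\to\infty}\frac{\operatorname{cw}(\Gamma)}N\le\alpha.$$

Suppose that the theorem fails, and take one sufficiently long code from a counterexample for each $\eta=1/n$. This gives a locally tree-like sequence with $\operatorname{cw}(\Gamma)\ge\alpha N$ and $\varepsilon\to\varepsilon^*$. It has $o(N)$ shortened bits, and on average $o(N)$ bits are left erased. We fix this sequence and derive a contradiction.

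### A. Residual Sets and Their Limits

The *noise* $\omega$ consists of the erasure marks of all bits and private symbols, together with the orders in all sections. Seen from a uniformly random bit $o$, the graph converges locally to an infinite tree $\mathbb T$ of bi-infinite trellises, with independent noise at $\varepsilon^*$. Local limits obey the mass transport principle [14]: for any isomorphism-invariant rule that sends mass between bits, the root sends and receives the same expected mass.

Run the decoder on $\mathbb T$. Each update involves finitely many inputs, so the erasures decrease to the largest solution of the update rule. The limiting message from a trellis $V$ to a bit $i$ depends only on the noise on the $V$ side of $i$. Since $x_*$ is the largest fixed point, this message is erased with probability $y_*$ if $V$ is of type $A$ and $x_*$ if it is of type $B$. The *input* of $V$ at $i$ is erased if the channel erases $i$ and the message from the other trellis of $i$ is erased.

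The *core* $T$ is the set of erased bits whose two messages are both erased. It has positive density and, by ergodicity, is almost surely nonempty.

A *segment* $\Sigma$ is the set of bits of a trellis between two consecutive breaks. Let $\mathcal C_\Sigma$ consist of the codewords supported on $T\cap\Sigma$ and on erased private symbols, with the private symbols deleted. Two bits are *linked* if they lie in a minimal word of some $\mathcal C_\Sigma$. The connected components under all links are *clusters*, and those under the links of a single trellis are *pieces*.

If a codeword is supported on erased private symbols and on bits with erased inputs, then all its bits are in $T$. Every core bit therefore lies in a minimal word in each of its two trellises. By (C1), every piece has at least two bits. Since $\mathbb T$ is a tree, every cluster is infinite.

In the finite code, let $T_N$ be the set of bits erased after $t_N$ iterations. We let $t_N\to\infty$ so slowly that $T_N$ converges locally to $T$, jointly with the noise. Removing bits from $T_N$ one at a time, in the order in which the decoder recovers them, gives a decreasing family of *residual sets*.

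Let $S_N$ be any residual set, chosen as a function of the noise. Pass to a subsequence along which $(\omega,T_N,S_N)$ converges locally to $(\omega,T,S)$. Our goal is to show that $S=\emptyset$ or $S=T$.

If a bit is recovered by $A$, removing it leaves $a(\cdot)$ unchanged and lowers $b(\cdot)$ by at most one. The same holds with the roles exchanged. Thus $|S_N|-a(S_N)-b(S_N)$ never increases during decoding. Both dimensions are additive over segments, so in the limit

$$d(S)\le d(T),\qquad d(S)=\mathbb P(o\in S)-\mathbb E\frac{a(S\cap\Sigma_A)}{|\Sigma_A|}-\mathbb E\frac{b(S\cap\Sigma_B)}{|\Sigma_B|}, \tag{6}$$

where $\Sigma_A$ and $\Sigma_B$ are the two segments that contain $o$.

### B. Residual Sets Do Not Split Clusters

**Lemma 4.** Almost surely, $S$ is a union of clusters.

*Proof.* We use the existence theorem for continuum waves in [4, Sec. II], in the case of zero shift. It applies to nondecreasing $f,g$ whose potential vanishes at the fixed points $0$ and $x_*$ and is positive at every fixed point between them, of which there must be at least one. For any even, positive probability density $\varphi$ of bounded variation, it gives nondecreasing functions $X,Y$ on $\mathbb R$, rising from $0$ to $x_*$ and $y_*$ respectively, such that

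$$Y=g(X*\varphi),\qquad X=f(Y*\varphi). \tag{7}$$

Take $\varphi$ Gaussian, and give each bit an independent offset $\xi_i$ with density $\varphi$. We assign to each message a *level* $\tau\in\mathbb R\cup\{+\infty\}$. If the channel erases $i$, the input levels at $i$ are

$$\tau(B\to i)+\xi_i\ \text{ for its trellis }A,\qquad \tau(A\to i)-\xi_i\ \text{ for its trellis }B.$$

Otherwise both are $+\infty$. The level $\tau(V\to i)$ is the least $s$ such that some codeword of $V$ contains $i$ and is otherwise supported on erased private symbols and on bits with input level at most $s$.

For a finite connected set of trellises, draw the levels of the entering messages independently and compute the others by this rule. Use the distribution function $Y$ for messages from type $A$ and $X$ for messages from type $B$, with the missing mass at $+\infty$. By (7), these distributions are consistent as the set grows, so they define an invariant process on $\mathbb T$. We take this process conditionally independent of $S$ given $\omega$, which preserves the mass transport principle.

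The messages with finite level solve the erasure update rule and have the same probabilities as its largest solution. A message therefore has finite level exactly when it is erased.

Let $I_A$ be the set of core bits $i$ with $\tau(A\to i)<\tau(B\to i)+\xi_i$, and let $I_B$ be the set of those with $\tau(B\to i)<\tau(A\to i)-\xi_i$. The offset $\xi_i$ is independent of both messages, so almost surely $I_A$ and $I_B$ partition $T$.

Order the core bits of a segment $\Sigma$ of type $A$ by their input levels. Then $I_A\cap\Sigma$ is the set of last positions of the nonzero words of $\mathcal C_\Sigma$. The dimension of a linear code equals its number of last positions. Hence

$$a(S\cap\Sigma)\le|I_A\cap S\cap\Sigma|, \tag{8}$$

with equality for $S=T$, and likewise for $B$. By mass transport,

$$d(S)=\mathbb E\frac{|I_A\cap S\cap\Sigma_A|-a(S\cap\Sigma_A)}{|\Sigma_A|}+\mathbb E\frac{|I_B\cap S\cap\Sigma_B|-b(S\cap\Sigma_B)}{|\Sigma_B|}.$$

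Thus $d(S)\ge0=d(T)$. By (6), equality holds in (8) almost surely, in every segment of either type.

Suppose that a minimal word of $\mathcal C_\Sigma$ meets both $S$ and $T\setminus S$. The offsets of a trellis are independent of $\omega$ and of the messages entering it. Given $(\omega,S)$, every order of $T\cap\Sigma$ therefore has positive probability. Take an order in which the support of this word comes first and ends with a bit $i\in S$. Then $i$ is a last position of $\mathcal C_\Sigma$. By minimality, it is not the last position of a word supported on $S$. So (8) is strict, which is a contradiction. ∎

### C. All Clusters Are Decoded Together

The tree contains many clusters, and Lemma 4 still allows $S$ to contain only some of them. To exclude this, we use the fact that $S$ comes from finite graphs.

Give each noise variable an independent uniform label in $[0,1]$, and call the variable *hidden* if its label is below $\kappa$. Let $O$ record which variables are hidden and the values of all others.

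We modify the decoder on $\mathbb T$ as follows. To compute the message from $V$ to $i$, treat $i$ as erased and inspect $V$ from the break before $i$ until $\nu$ sections past the break after $i$. If a variable other than the mark of $i$ is hidden there, declare the message known. Otherwise apply the usual rule.

Let $T_\kappa\subseteq T$ be the set of erased bits with a visible mark whose two limiting messages are erased. Links and clusters of $T_\kappa$ are defined as for $T$.

**Lemma 5.**

(a) The set $T_\kappa$ and its clusters are determined by $O$. Each of these clusters is infinite and lies in a cluster of $T$.

(b) Almost surely, each modified message equals the original one for all sufficiently small $\kappa$.

(c) Given $O$ and $S\cap T_\kappa$, the hidden variables are independent and have their original distributions.

*Proof.* (a) The modified rule reads only visible variables. A segment that meets $T_\kappa$ is entirely visible, and its erased bits obey the usual rule. The clusters are therefore infinite, as for $T$. A minimal word supported on $T_\kappa$ is also minimal in $\mathcal C_\Sigma$, so links of $T_\kappa$ are links of $T$.

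(b) The modified decoder has nondecreasing transfer functions $f_\kappa\le f$ and $g_\kappa\le g$, which converge uniformly to $f$ and $g$ as $\kappa\to0$. By (3) and Definition 3, there are points $x<x_*$ arbitrarily close to $x_*$ with $f(g(x))>x$. For small $\kappa$ we then have $f_\kappa(g_\kappa(x))>x$, so the modified recursion stays above $x$. The erasure probabilities thus converge to $x_*$ and $y_*$. The claim follows because the messages are monotone in $\kappa$.

(c) Let $R$ contain each bit independently with probability $\gamma$, and let $H$ denote the hidden values. In the finite code,

$$I(H;S_N\cap R\mid O,R)\le\gamma N.$$

The hidden values are independent given $(O,R)$. By Shearer's inequality, those within distance $r$ of a random bit have conditional mutual information at most $C_r\gamma$ with $S_N\cap R$. This bound passes to the local limit by lower semicontinuity of relative entropy.

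On $\mathbb T$, every cluster of $T_\kappa$ is infinite and so meets $R$. By Lemma 4, membership in $S$ is constant on each such cluster. Hence $S\cap T_\kappa$ is a function of $(O,R,S\cap R)$. Given $O$, its mutual information with the hidden values within distance $r$ of $o$ is therefore at most $C_r\gamma$. Now let $\gamma\to0$. ∎

**Lemma 6.** Almost surely, the following holds for every core bit $i$ and each of its trellises $V$. The cluster of $i$ contains another bit, on the $V$ side of $i$, that stays in the core when the input of $V$ at $i$ is forced to be known.

*Proof.* Call $(i,V)$ *fragile* if the statement fails for it. From $(i,V)$, move to $(j,V')$, where $j\ne i$ is uniform in the piece of $i$ in $V$, and $V'$ is the other trellis of $j$. This transition kernel is doubly stochastic.

If $(i,V)$ is fragile, forcing its input removes $j$ from the core. The message from $V'$ to $j$ is unaffected, so the input of $V'$ at $j$ becomes known. Thus $(j,V')$ is fragile too. All successors of a fragile pair are therefore fragile, and by mass transport so are, almost surely, all its predecessors.

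Going backwards from a fragile pair $(i,V)$, we find infinitely many bits, each of which removes $i$ from the core when its input is forced. For every $\kappa>0$, one of them almost surely has a hidden mark. The modified decoder never uses an erased input at such a bit, so $i\notin T_\kappa$. This contradicts Lemma 5(b). ∎

**Lemma 7.** Almost surely, $S=\emptyset$ or $S=T$.

*Proof.* Suppose that, with positive probability, there are bits $i\in S$ and $j\in T\setminus S$. Removing the edges $i$ and $j$ splits $\mathbb T$ into a middle part and two outer parts.

Lemma 6 gives bits $i'$ and $j'$ in the outer parts, in the clusters of $i$ and $j$, that stay in the core whatever messages leave the middle part. By Lemma 4, $i'\in S$ and $j'\notin S$. Their messages are computed by finitely many updates from finitely many messages directed towards the middle part. By Lemma 5(b), for small $\kappa$ both bits lie in $T_\kappa$, whichever variables of the middle part are hidden.

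We next join $i$ to $j$ by changing finitely many noise variables in the middle part. Let

$$i=i_0,\ V_1,\ i_1,\ \dots,\ V_n,\ i_n=j$$

be the path of bits and trellises between them. By (C2), each $V_l$ has a minimal codeword through $i_{l-1}$ and $i_l$. In a window that extends $\nu$ sections beyond this codeword on each side, erase exactly its support.

For every other bit of the codeword, change finitely many variables beyond that bit so that the message entering $V_l$ is erased. The existence of such a change is a tail event of positive probability, so it holds almost surely.

After these changes, the messages along the path are erased in both directions, and $i_{l-1}$ is linked to $i_l$ for every $l$. Nothing changes in the outer parts. Hence $i'$ and $j'$ now lie in one cluster.

Only countably many choices are involved. There are therefore fixed bits $i',j'$, a finite set $W$ of variables, fixed new values on $W$, and $\kappa>0$ such that the following hold together with positive probability:

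- all variables in $W$ are hidden;
- $i'\in S\cap T_\kappa$ and $j'\in T_\kappa\setminus S$;
- the new values on $W$ would put $i'$ and $j'$ in one cluster of the core.

This event is determined by $O$, $S\cap T_\kappa$ and the hidden values outside $W$. By Lemma 5(c), conditionally on it, the actual values on $W$ equal the new ones with positive probability. Then $S$ splits a cluster, contrary to Lemma 4. ∎

### D. Proof of Theorem 3

For a set $Q$ of bits, let $K_r(Q)$ be the set of sections within distance $r$ of $Q$. Let $q_r$ be the probability that some end of $o$ lies outside $K_r(T)$. Since $T$ is almost surely nonempty, $q_r\to0$ as $r\to\infty$.

Fix $r$, and let $S_N$ be the residual set for which the most edges leave $K_r(S_N)$. By Lemma 7, every local limit of $S_N$ is $\emptyset$ or $T$. In the limit, an edge can therefore leave $K_r(S)$ only if one of its ends lies outside $K_r(T)$. So the expected number of edges leaving $K_r(S_N)$ is at most $Cq_rN+o(N)$. The same bound holds for the expected number of sections outside $K_r(T_N)$.

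As $Q$ runs through the residual sets, the sets $K_r(Q)$ are nested, and each step removes at most $C_r$ sections. The last set has expected size $o(N)$, because decoding succeeds. Applying (1) and taking expectations gives

$$\operatorname{cw}(\Gamma)\le Cq_rN+o(N).$$

For large $r$, this contradicts $\operatorname{cw}(\Gamma)\ge\alpha N$. ∎

## VII. Minimum Distance

The design dimension of the unshortened code is $\lambda N$, where $\lambda=\ell_A/k_A+\ell_B/k_B-1$. The following count is in the spirit of the bounds relating trellis complexity to distance in [15].

**Lemma 8.** If $\lambda>0$, every nonzero code with at most $\rho N$ shortened bits has $d_{\min}\le C(\operatorname{cw}(\Gamma)+\rho N+1)$.

*Proof.* Let $K$ be an initial part of an optimal order. Suppose that it contains the $A$-ends of $s_A$ bits and the $B$-ends of $s_B$ bits. Then $|s_A-s_B|\le\operatorname{cw}(\Gamma)$.

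Choose a trellis branch in each section of $K$. Require agreement on the edges inside $K$, and zero on the edges leaving $K$ and on shortened bits. Each solution extends by zero to a codeword, which is nonzero if the solution is. Counting variables and linear constraints, the solutions form a space of dimension at least

$$\frac{\ell_A}{k_A}s_A+\frac{\ell_B}{k_B}s_B-s_A-(\nu+1)\operatorname{cw}(\Gamma)-\rho N\ \ge\ \lambda s_A-C\operatorname{cw}(\Gamma)-\rho N.$$

The shortest initial part for which the right side is positive supports a codeword of the claimed weight. If there is no such part, then $\lambda N\le C\operatorname{cw}(\Gamma)+\rho N$ and the bound is trivial. ∎

**Corollary 1.** Let $\lambda>0$.

(a) Under the assumptions of Theorem 1, a locally tree-like sequence of nonzero codes that is $(\delta,\rho,\beta)$-decodable in finitely many iterations satisfies

$$\limsup_{N\to\infty}\frac{d_{\min}}N\le C(\delta+\rho+\beta).$$

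(b) Under the assumptions of Theorem 3, for every $\alpha>0$ there is $\eta>0$ such that no locally tree-like sequence with $d_{\min}\ge\alpha N$ is $(\eta,\eta,\eta)$-decodable, even with unlimited iterations.

*Proof.* Combine Lemma 8 with Theorems 1 and 3. ∎

## VIII. Conclusions

For fixed recursive, indecomposable, symmetrized encoders with a discontinuous transition, a locally tree-like turbo-like code with little shortening can approach the potential threshold on the BEC only if its graph is a thin chain. For any fixed number of iterations, the bound on the relative width is linear in the losses, and spatially coupled codes attain its order. When the largest fixed point sets the threshold, the relative width also tends to zero for unlimited iterations. At positive design rate, the relative minimum distance tends to zero with it.

Small cutwidth is necessary but not sufficient, as a disjoint union of many uncoupled codes shows. We have not obtained a linear bound for unlimited iterations. Interleavers with many short cycles, vector recursions and channels other than the BEC also remain open.
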